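# An Inverse-Square Threshold for Dynamic Kernel Laplacian Multiplication with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L_G$ be the Laplacian of the complete graph on $n$ points in $\mathbb R^d$ with edge weights $g(\|p_i-p_j\|_2)$. Cao et al. maintain a sketch of $L_Gv$, with additive error $\epsilon\|L_G\|_F\|v\|_2$, while the points move one at a time. We ask when this can be strengthened to an explicit vector with relative error $\epsilon\|L_Gv\|_2$. For $g(r)=r^{-s}$, constant $\epsilon$ and polynomial aspect ratio, update time $d\cdot n^{o(1)}$ is possible exactly when $0\le s\le 2$.

For every $s>2$, polynomially many coordinates must change per update. The bound is $\Omega(n^{(s-2)/(s-1)})$ for $2<s<3$, and the exponent tends to $1$ as $s\to\infty$. It is unconditional and holds on a line, even if the updates are known in advance. For $0\le s\le2$, we achieve update time $d\,\epsilon^{-2}\operatorname{polylog}(n)$ with high probability against an oblivious adversary. We do so by maintaining a sparse graph $H$ with $\|L_Hx-L_Gx\|_2\le\epsilon\|L_Gx\|_2$ for all $x$. The analysis rests on an inequality, valid in every metric space, that limits the cancellation in $L_Gx$.

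## 1 Introduction

Multiplication by a kernel Laplacian is a basic step in spectral clustering, semi-supervised learning and particle simulation. Given points $p_1,\dots,p_n$ and weights $w_{ij}=g(\|p_i-p_j\|_2)$, the product is

$$(L_Gv)_i=\sum_{j\ne i}w_{ij}(v_i-v_j).$$

The terms have both signs, so the sum can be much smaller than its parts.

Cao, Deng, Jin, Li, Song, Sun and Weinstein [CDJ+22] study this product when the points move. They aim for update time $n^{o(1)}$ for multiplicatively Lipschitz kernels, and they make two concessions. First, they store only a sketch, because one move can alter every coordinate of the exact product. Second, they allow error $\epsilon\|L_G\|_F\|v\|_2$.

The argument for sketching leaves open whether an *approximate* product must change in many coordinates. At their error level it often need not change at all. If the weighted degrees are within a constant factor of each other, the zero vector is a valid answer once $n\gg\epsilon^{-2}$. Multiplying by a spectral sparsifier gives relative error in the $L_G^\dagger$-norm, but passing to the Euclidean norm loses the square root of the condition number. This suggests the following question.

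> *For which kernels can the whole vector $L_Gv$ be maintained, with relative Euclidean error, in subpolynomial time per move?*

Among decaying power laws, the boundary is the inverse-square law. The Lipschitz condition does not detect it, since $r^{-2}$ and $r^{-2.01}$ fall on different sides.

### 1.1 Model

The points are distinct and the kernel $g$ is positive. We say the *aspect ratio* is $\alpha\ge2$ if all pairwise distances stay in a known interval $[r_0,\alpha r_0]$.

**Definition 1.1 (Relative product and relative sparsifier).** Let $\epsilon\in(0,1)$. A vector $b$ is an *$\epsilon$-relative product* for $(G,v)$ if $\|b-L_Gv\|_2\le\epsilon\|L_Gv\|_2$. A weighted graph $H$ on $[n]$ is an *$\epsilon$-relative sparsifier* of $G$ if $\|L_Hx-L_Gx\|_2\le\epsilon\|L_Gx\|_2$ for all $x$.

A data structure stores $b$ or $H$ explicitly and supports two operations.

- UpdateG$(i,z)$ moves $p_i$ to $z$.
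- UpdateV$(i,a)$ sets $v_i$ to $a$.

Its *recourse* is the number of coordinates of $b$, or edge weights of $H$, that it changes. Recourse is a lower bound on time.

**Definition 1.2 (Slow and fast kernels).** The kernel $g$ is *$s$-slow* if

$$1\le g(r)/g(R)\le (R/r)^s\qquad\text{for all }0<r\le R.$$

It is *$s$-fast* if, for some constant $C$ and all $r,r'\ge1/2$, we have $g(r)\le Cr^{-s}$ and $|g(r)-g(r')|\le C|r-r'|$.

The kernel $r^{-s}$ is both $s$-slow and $s$-fast. The kernels $1/r$, $1/r^2$, $1/(1+r^2)$ and $(1+r^2)^{-1/2}$ are $2$-slow. The Gaussian and exponential kernels are $s$-fast for every $s$.

## 2 Our Results

Our lower bound applies to every kernel that is $s$-fast for some $s>2$. Define

$$R_s(n)=\begin{cases}n^{(s-2)/(s-1)}&2<s<3,\\ \sqrt{n/\log n}&s=3,\\ \sqrt n&3<s\le5,\\ n^{(s-3)/(s-1)}&s>5.\end{cases}$$

**Theorem 2.1 (Informal version of Theorem C.1).** Fix $\epsilon\in(0,1)$ and an $s$-fast kernel with $s>2$. Explicitly maintaining an $\epsilon$-relative product or sparsifier requires expected amortized recourse $\Omega(R_s(n))$. This holds for $d=1$, aspect ratio $n^{12}$, a fixed vector $v$, and updates known in advance.

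Up to the inverse-square law, both concessions can be removed in every dimension.

**Theorem 2.2 (Informal version of Theorem F.1).** For a $2$-slow kernel, one can maintain an $\epsilon$-relative product together with an $\epsilon$-relative sparsifier of maximum degree $\epsilon^{-2}\operatorname{polylog}(n\alpha)$. Each update takes time $d\,\epsilon^{-2}\operatorname{polylog}(n\alpha)$. The guarantees hold with high probability against an oblivious adversary. For a $(2+\delta)$-slow kernel, both bounds are multiplied by $\alpha^{2\delta+O(\delta^2)}$.

A short example (Lemma C.4) handles growing kernels and completes the classification of power laws.

**Corollary 2.3.** Fix $s\in\mathbb R$ and $\epsilon\in(0,1)$. Let $g(r)=r^{-s}$, and consider oblivious updates with polynomial aspect ratio. If $0\le s\le2$, an explicit $\epsilon$-relative product can be maintained in time $d\operatorname{polylog}(n)$ per update with high probability. Otherwise the recourse must be $n^{\Omega(1)}$, already for $d=1$.

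The transition at $s=2$ is continuous. For $s=2+\delta$ with $0<\delta<1$, $d=1$ and $\alpha=n^{12}$, the two theorems place the optimal update time at $n^{\Theta(\delta)}$.

The algorithm relies on the following inequality.

**Theorem 2.4 (Part 1 of Theorem D.1).** Let $D$ be any metric on $[n]$, let $1\le s<2$, and let $L$ be the Laplacian with weights $w_{ij}=D_{ij}^{-s}$. For every $x\in\mathbb R^n$,

$$\|Lx\|_2^2\ \ge\ \frac{2-s}{3}\sum_{i<j}\mu_{ij}\,w_{ij}^2(x_i-x_j)^2,\qquad\text{where }\ \mu_{ij}=\sum_{k=1}^n\Big(\frac{D_{ij}}{\operatorname{diam}\{i,j,k\}}\Big)^s.$$

**Roadmap.** Section 3 explains the ideas and Section 4 concludes. Related work and complete proofs are in the Appendix.

## 3 Technical Overview

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $L^\dagger$ for the pseudoinverse. For an edge $e=\{i,j\}$ with a fixed orientation, let $\chi_e=\mathbf 1_i-\mathbf 1_j$. The *flow* of a vector $x$ is $f_{ij}=w_{ij}(x_i-x_j)$. Implicit constants may depend on $s$ unless we call them absolute. "With high probability" means with probability $1-n^{-c}$ for any prescribed constant $c$.

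### 3.2 Cancellation beyond the inverse-square law

Place about $N$ equally spaced clusters of $m$ points on a line, and let $v$ be locally linear in the position. Each point exchanges flow of order $m$ with each side. For $2<s<3$, the two sides cancel up to $O(mN^{2-s})$. We choose $m$ to make this remainder a small constant.

Now put one extra point in every second gap. Each new point sits at a center of symmetry, so its own coordinate is bounded. Each old point has gained a close neighbor on one side only, so its coordinate moves by a constant. Thus $O(N)$ moves force $\Omega(Nm)$ changes.

### 3.3 Limited cancellation up to the inverse-square law

Expand $\|Lx\|^2=\sum_i(\sum_jf_{ij})^2$ and group the cross terms by triangles. Each triangle contributes a quadratic form in two variables. This form is positive semidefinite exactly when the three numbers $w_e^{-1/2}$ satisfy the triangle inequality. For $w=D^{-s}$, that holds in every metric when $s\le2$. For $s>2$, it fails on three equally spaced collinear points.

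For $s<2$ the forms are strictly positive, which gives Theorem 2.4. At and slightly above $s=2$, we pair $Lx$ with $L'x$, where $L'$ comes from a kernel of slower decay.

### 3.4 Sampling and dynamic maintenance

The number $\mu_{ij}$ is a soft count of the points near the edge $\{i,j\}$. If each edge is sampled with probability at least $\min(1,q/\mu_e)$, the variance of the product is at most $(2/q)\sum_e\mu_ef_e^2$. This is the sum that Theorem 2.4 bounds. Matrix concentration then handles all $x$ at once. We maintain the sample inside the cells of a few shifted grids.

## 4 Conclusion

Among decaying power laws, the inverse-square law is the last for which an explicit relative-error product has subpolynomial update time. Our bounds do not determine the exact exponent for $s>2$. The algorithm assumes an oblivious adversary. The lower bound concerns explicit outputs, and does not cover structures that keep only a sketch or compute coordinates on demand.

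# Appendix

**Roadmap.** Section A discusses earlier work and Section B collects tools. Section C proves the lower bounds. Section D proves the cancellation inequality, Section E derives a sampling theorem from it, and Section F gives the data structure.

## A Related Work

**Sparsifiers of kernel graphs.** Static spectral sparsifiers of kernel graphs appear in [ACSS20, Qua21], building on [SS11]. Edge updates in general graphs are treated in [ADK+16], point moves in [CDJ+22], and cluster-preserving graphs under insertions in [LMS25]. These guarantees concern quadratic forms or cluster structure. Relative sparsification implies spectral sparsification (Fact B.3). Our proofs use no result of [CDJ+22].

**Kernel matrix-vector multiplication.** Multipole methods [GR87] reach high precision for analytic kernels in low dimension. In dimension $\Theta(\log n)$, very high precision is hard under SETH for many kernels [ACSS20]. Relative Euclidean error is obtained in [BIMW21, SSX25] for a static kernel matrix times a nonnegative vector, where nothing cancels. We allow arbitrary vectors but multiply by the Laplacian, so we do not settle their question about signed vectors and kernel matrices.

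**Symmetrization over triples.** Grouping a squared kernel sum by triangles is Melnikov's idea [Mel95]. Prat [Pra04] proved that the resulting expression is positive for the Riesz kernel $z/\|z\|^s$ with $1<s<2$. It can change sign for larger exponents; see [MPV05, Section 2.1]. This is the closest precedent for Theorem 2.4. In our terms, it treats Euclidean points and sums over the coordinate functions $x$. We need the inequality for every $x$, and also at and beyond $s=2$.

## B Preliminary

**Lemma B.1 (Matrix Bernstein, [Tro12, Theorem 1.6]).** Let $X_e$ be independent mean-zero $n\times n$ matrices with $\|X_e\|\le R$. Suppose $\|\sum_e\mathbb E X_eX_e^\top\|$ and $\|\sum_e\mathbb E X_e^\top X_e\|$ are both at most $V$. Then

$$\Pr\Big[\Big\|\sum_eX_e\Big\|\ge\epsilon\Big]\le2n\exp\Big(-\frac{\epsilon^2/2}{V+R\epsilon/3}\Big).$$

**Lemma B.2 ([JL84]).** For any fixed $n$ points, a suitably scaled Gaussian matrix $\Pi$ with $d'=O(\log n)$ rows satisfies, with high probability,
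$$\tfrac12\|p_i-p_j\|\le\|\Pi p_i-\Pi p_j\|\le\|p_i-p_j\|\qquad\text{for all }i,j.$$

**Fact B.3.** An $\epsilon$-relative sparsifier $H$ satisfies $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$. Moreover, $\|L_H^\dagger y-L_G^\dagger y\|\le\frac{\epsilon}{1-\epsilon}\|L_G^\dagger y\|$ for all $y$.

*Proof.* Let $A=L_H-L_G$, so that $A^2\preceq\epsilon^2L_G^2$. The square root is operator monotone, so $\pm A\preceq|A|\preceq\epsilon L_G$. In particular the two Laplacians have the same null space, and $L_H^\dagger-L_G^\dagger=-L_G^\dagger AL_H^\dagger$. Since $\|L_G^\dagger A\|=\|AL_G^\dagger\|\le\epsilon$, the error is at most $\epsilon\|L_H^\dagger y\|$. The triangle inequality finishes the proof. ∎

**Fact B.4.** Let $g$ be $s$-slow with $s>0$, and let all distances lie in $[r_0,\alpha r_0]$. Then $D_{ij}=(w_{ij}/g(r_0))^{-1/s}$ is a metric whose nonzero values lie in $[1,\alpha]$.

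*Proof.* The function $g^{-1/s}$ is nondecreasing and $g(r)^{-1/s}/r$ is nonincreasing. Hence $g^{-1/s}$ is subadditive, and it grows by a factor of at most $\alpha$ on $[r_0,\alpha r_0]$. ∎

## C Lower Bounds

In this section constants may depend on $g$, $s$ and $\epsilon$.

**Theorem C.1 (Formal version of Theorem 2.1).** Fix $s>2$, an $s$-fast kernel $g$, and $\epsilon\in(0,1)$. For all large $n$ there are a vector $v$ and a periodic sequence of moves of $n$ points in $\mathbb R$, with aspect ratio $n^{12}$, such that the following holds. Suppose that at each time an algorithm holds an $\epsilon$-relative product, or an $\epsilon$-relative sparsifier of any size, with probability at least $2/3$. Then its expected amortized recourse is $\Omega(R_s(n))$.

### C.1 Hard pairs

Let $P,P'$ be two configurations, with products $y,y'$ for the same vector $v$. We call them a *hard pair* if $y'\ne0$ and

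$$\|y\|\le\tfrac{1-\epsilon}{4}\|y'\|,\qquad \|y'\|_\infty=O(\|y'\|/\sqrt n).\tag{1}$$

Any $\epsilon$-relative products $b,b'$ for a hard pair differ in $\Omega(n)$ coordinates. To see this, let $S$ be the set where they differ. Then

$$\|y'_{\bar S}\|\le\|y'-b'\|+\|b\|\le\epsilon\|y'\|+2\|y\|\le\tfrac{1+\epsilon}2\|y'\|.$$

Hence $\sqrt{|S|}\,\|y'\|_\infty\ge\|y'_S\|\ge\frac{1-\epsilon}2\|y'\|$, and $|S|=\Omega(n)$.

We first describe *ideal* configurations. In these, each point is either at an integer site of magnitude $O(n)$, or is *parked* and has no edges. Points that share a site have equal values in $v$, so no flow passes between them.

To realize an ideal configuration, shift point $i$ from its site by $in^{-5}$, or put it at $in^5$ if it is parked. All distances then lie in $[n^{-5},2n^6]$. Weights between distinct sites change by $O(n^{-4})$, and weights at parked points are $O(n^{-10})$. So each coordinate of the product changes by $O(n^{-3}\|v\|_\infty)$.

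In both constructions below this change is $o(\|y'\|/\sqrt n)$, and the ratio $\|y\|/\|y'\|$ can be made any small constant. It therefore suffices to analyze the ideal configurations.

### C.2 A chain of clusters

Let $\eta(N)=\frac1N\sum_{k=1}^Nk^{2-s}$. Note that $\eta(N)\ge N^{2-s}$.

**Lemma C.2.** There is a hard pair that differs in $O(N)$ points. Here $N=\Theta(n^{1/(s-1)})$ for $2<s<3$, $N=\Theta(\sqrt{n\log n})$ for $s=3$, and $N=\Theta(\sqrt n)$ for $s>3$.

*Proof.* **Choice of scale.** The function $\psi(k)=\sin(k\pi/2)$ is completely multiplicative on the positive integers. Put $\sigma(h)=\sum_{k\ge1}\psi(k)\,k\,g(kh)$. If $M$ denotes the Möbius function, then

$$\sum_{h\ge1}M(h)\psi(h)\,h\,\sigma(h)=\sum_{l\ge1}\psi(l)\,l\,g(l)\sum_{h\mid l}M(h)=g(1)>0.$$

The double sum converges absolutely because $s>2$. So $\sigma(h)\ne0$ for some integer $h\ge1$. The kernel $r\mapsto g(hr)$ is again $s$-fast. After rescaling the line, we may assume that $\sigma:=\sigma(1)\neq0$.

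**Construction.** Let $c_0$ be a small constant, and let $N$ be the least integer with $n\,\eta(N)/N\le c_0$. This $N$ has the stated order. Put $m=\lfloor n/(8N)\rfloor$, so that $m\,\eta(N)\le c_0$.

Fix a smooth function $\varphi$ with $\varphi(t)=t$ for $|t|\le1$ and $\varphi(t)=0$ for $|t|\ge2$. Let $U(t)=N\varphi(t/N)$. Then

$$|U|=O(N),\qquad |U'|=O(1),\qquad |U''|=O(1/N).$$

In $P'$, each even site of $[-3N,3N]$ holds $m$ *cluster points*. Each site of this interval that is congruent to $1$ modulo $4$ holds one *extra point*. A point at site $t$ has value $U(t)$ in $v$. All remaining points are parked and have value $0$. The configuration $P$ is the same, except that the extra points are parked.

**Contribution of the cluster points.** At any site $t\in[-3N,3N]$, they contribute

$$m\sum_{t'}(U(t)-U(t'))\,g(|t-t'|),$$

where $t'\ne t$ ranges over the even sites of the interval. Extend the sum to all even integers $t'\neq t$. The new terms vanish unless $|t|\le2N$, and in that case they total $O(N\cdot N^{1-s})=O(\eta(N))$.

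The even integers are symmetric about $t$, so we can pair $t+k$ with $t-k$. The extended sum is at most, in absolute value,

$$\sum_{k\ge1}|2U(t)-U(t+k)-U(t-k)|\,g(k)=O\Big(\sum_{k\ge1}\min(k^2/N,\,N)\,k^{-s}\Big)=O(\eta(N)).$$

Thus the cluster points contribute $O(c_0)$ to every coordinate. In particular $\|y\|=O(c_0\sqrt n)$.

**Contribution of the extra points.** They contribute $O(\sum_kk\,g(k))=O(1)$ to every coordinate, so $\|y'\|_\infty=O(1)$. Let $t$ be even with $|t|\le N/2$. Then $U$ is the identity within distance $N/2$ of $t$. The contribution at $t$ is therefore

$$\sum_{t'\equiv1\ (\mathrm{mod}\ 4)}(t-t')\,g(|t-t'|)+O(N^{2-s})=\pm\sigma+o(1).$$

For large $n$, these sites hold at least $n/20$ points. If $c_0$ is small, all their coordinates in $y'$ have magnitude at least $|\sigma|/2$. Hence $\|y'\|\ge\frac{|\sigma|}{2}\sqrt{n/20}$, and (1) follows by taking $c_0$ small enough. ∎

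### C.3 A wire between two clusters

**Lemma C.3.** For $s>3$ there is a hard pair that differs in $O(n^{2/(s-1)})$ points.

*Proof.* Let $m=\lfloor n/3\rfloor$ and $N=\lceil Cn^{2/(s-1)}\rceil$, which is $o(n)$. Put $m$ points of value $0$ at site $0$, and $m$ points of value $1$ at site $N$. In $P'$, also put one point at each of the sites $1,\dots,N-1$. Give these points the harmonic values, which lie in $[0,1]$ and make their coordinates of $y'$ zero. In $P$ they are parked. All other points are always parked and have value $0$.

On the two clusters, the coordinates of $y$ are $\pm m\,g(N)$, and elsewhere they vanish. The coordinates of $y'$ are constant on each cluster and sum to zero. So they equal $\pm I/m$ on the clusters, where $I=v^\top y'$ is the Laplacian quadratic form of $v$ in $P'$.

A path of $N$ edges of weight $g(1)$ joins a point of value $0$ to a point of value $1$. By Cauchy–Schwarz, $I\ge g(1)/N$. Hence $I/m=\Omega(n^{-2})$, and

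$$\|y\|/\|y'\|\le m^2N\,g(N)/g(1)=O(C^{1-s}).$$

Taking $C$ large gives (1). ∎

*Proof of Theorem C.1.* Use Lemma C.2 for $s\le5$ and Lemma C.3 for $s>5$. Alternate between $P$ and $P'$. Each passage takes $O(n/R_s(n))$ moves. With probability at least $1/3$ the algorithm is correct at both ends, and then it has changed $\Omega(n)$ coordinates. For a sparsifier, apply this to $b=L_Hv$. Changing one edge alters at most two coordinates of $b$. ∎

### C.4 Growing kernels

**Lemma C.4.** For $g(r)=r^a$ with $a>0$, there is a hard pair on the line, of polynomial aspect ratio, that differs in one point. Hence the amortized recourse is $\Omega(n)$.

*Proof.* Let $p_i=i$ and $v_n=0$. Choose the other values in $\{\pm1\}$, with at most one zero, so that they sum to zero. Then $\|y\|_\infty=O(n^{1+a})$. Move $p_n$ to $X=n^{3+2/a}$. Now $y'_i=X^a(v_i+o(1))$ for $i<n$. Also $y'_n=-\sum_{i<n}v_i(X-i)^a=O(n^2X^{a-1})=o(X^a)$. So (1) holds. ∎

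## D The Cancellation Inequality

Let $D$ be a metric on $[n]$. For an exponent $s$, let $L_s$ be the Laplacian with weights $D_{ij}^{-s}$. Let $f_e$ be the corresponding flow of $x$, and define $\mu_e$ as in Theorem 2.4. Put

$$E_s(x)=\sum_e\mu_ef_e^2 .$$

**Theorem D.1.** For every $x$ we have $E_s(x)\le\Lambda\|L_sx\|^2$, with $\Lambda$ as follows.

- Part 1. If $1\le s<2$, then $\Lambda=3/(2-s)$.
- Part 2. If $s=2+\delta$ with $\delta\ge0$, and all nonzero distances lie in $[1,\alpha]$ with $\alpha\ge2$, then $\Lambda=C\alpha^{2\delta+C\delta^2}\log n\log^2\alpha$. Here $C$ is an absolute constant.

The leading exponent $2\delta$ is optimal. For $0<\delta<1$, take the chain of Section C.2 with $m=1$ and no other points. It has $\alpha=\Theta(N)$, $E_s(v)=\Omega(N)$ and $\|L_sv\|^2=O(N^{1-2\delta})$.

### D.1 Two counting bounds

**Lemma D.2.** For every $i$ and every $r>0$,

$$\sum_{j\ne i}\frac1{\mu_{ij}}\le2^s\ln n,\qquad\sum_{j:\ r\le D_{ij}<2r}\frac1{\mu_{ij}}\le4^s.$$

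*Proof.* Suppose $j$ is the $t$-th nearest neighbor of $i$. At least $t+1$ indices $k$ have $D_{ik}\le D_{ij}$, and each of them has $\operatorname{diam}\{i,j,k\}\le2D_{ij}$. So $\mu_{ij}\ge2^{-s}(t+1)$, which gives the first bound.

If $j$ and $k$ both lie in the annulus, then $\operatorname{diam}\{i,j,k\}\le4D_{ij}$. So $\mu_{ij}$ is at least $4^{-s}$ times the number of points in the annulus. ∎

### D.2 Below the threshold

*Proof of Part 1.* For a triangle $T$, let $D_1\le D_2\le D_3$ be its side lengths. Orient it cyclically, and let $f_1,f_2,f_3$ be the flows on these sides. Two adjacent edges lie in exactly one triangle. At their common vertex, one enters and the other leaves. Hence

$$\|L_sx\|^2=2\sum_ef_e^2+2\sum_TQ_T,\qquad Q_T=-(f_1f_2+f_1f_3+f_2f_3).\tag{2}$$

Put $a=D_1/D_3$ and $b=D_2/D_3$. Then $a\le b\le1$ and $a+b\ge1$. The potential differences around $T$ sum to zero, so $f_3=-a^sf_1-b^sf_2$. Substituting gives

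$$Q_T=a^sf_1^2+b^sf_2^2+(a^s+b^s-1)f_1f_2.$$

We claim that $|a^s+b^s-1|\le s(ab)^{s/2}$. In one direction, $a^s+b^s-1\le a^s\le(ab)^{s/2}$. In the other, the function $t\mapsto t^{s/2}$ is concave and subadditive, so

$$1\le(a^2+b^2+2ab)^{s/2}\le(a^2+b^2)^{s/2}+s\,ab\,(a^2+b^2)^{s/2-1}\le a^s+b^s+s(ab)^{s/2}.$$

The claim and the AM–GM inequality give $Q_T\ge(1-\frac s2)(a^sf_1^2+b^sf_2^2)$. By Cauchy–Schwarz, $f_3^2\le2(a^sf_1^2+b^sf_2^2)$. Therefore

$$Q_T\ge\frac{2-s}{6}\sum_{e\in T}\Big(\frac{D_e}{\operatorname{diam}T}\Big)^sf_e^2.$$

Summed over the triangles containing $e$, the factors $(D_e/\operatorname{diam}T)^s$ total $\mu_e-2$. So (2) yields

$$\|L_sx\|^2\ge2\sum_ef_e^2+\frac{2-s}3\sum_e(\mu_e-2)f_e^2\ge\frac{2-s}3E_s(x).\qquad∎$$

### D.3 At and above the threshold

*Proof of Part 2.* All constants in this proof are absolute. Suppose first that $\delta$ is small. Take $\gamma\in(\delta,1/4]$, to be fixed later, and let $u=s-\gamma\in[7/4,2)$. Let $\phi_{ij}=D_{ij}^{-u}(x_i-x_j)$ be the flow for exponent $u$.

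**Pairing two Laplacians.** The flows for exponents $s$ and $s-2\gamma$ are $\phi_{ij}D_{ij}^{-\gamma}$ and $\phi_{ij}D_{ij}^{\gamma}$. Put $\kappa(t)=\cosh(\gamma\ln t)-1$. Symmetrizing in $j$ and $k$ gives

$$\langle L_sx,L_{s-2\gamma}x\rangle=\sum_i\sum_{j,k\ne i}\phi_{ij}\phi_{ik}\big(1+\kappa(D_{ij}/D_{ik})\big)=\|L_ux\|^2+2\sum_TZ_T.\tag{3}$$

In the notation of the previous proof,

$$Z_T=-\kappa(a/b)\phi_1\phi_2-\kappa(a)\phi_1\phi_3-\kappa(b)\phi_2\phi_3.$$

**One triangle.** Substitute $\phi_3=-a^u\phi_1-b^u\phi_2$ in the middle term, and drop the nonnegative term $\kappa(a)a^u\phi_1^2$. This gives

$$Z_T\ge-|\kappa(a)b^u-\kappa(a/b)|\,|\phi_1\phi_2|-\kappa(b)\,|\phi_2\phi_3|.$$

For $0<t\le1$ and $z=\gamma\ln(1/t)$, we have $\kappa(t)\le z^2e^z/2$ and $|t\kappa'(t)|\le\gamma ze^z$. Since $\gamma\le1/4$, both are $O(\gamma^2t^{-1/2})$.

We also have $b\ge\max(1/2,\,1-a)$. Hence $1-b^u\le2a$ and $\ln(1/b)\le2a$. It follows that

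$$|\kappa(a)b^u-\kappa(a/b)|\le\kappa(a)(1-b^u)+\int_a^{a/b}|\kappa'(t)|\,dt=O(\gamma^2\sqrt a).$$

Finally $\kappa(b)=O(\gamma^2)$. Using $a\le D_1/D_2$ and $D_2/D_3\ge1/2$, we obtain

$$Z_T\ge-O(\gamma^2)\Big(\sqrt{D_1/D_2}\,|\phi_1\phi_2|+\sqrt{D_2/D_3}\,|\phi_2\phi_3|\Big).$$

**Summing over scales.** Let $\Gamma_{i\ell}$ be the sum of $|\phi_{ij}|$ over all $j$ with $2^\ell\le D_{ij}<2^{\ell+1}$. Charge each product above to the common vertex of its two edges. Then

$$\sum_TZ_T\ge-O(\gamma^2)\sum_i\sum_{\ell,\ell'}2^{-|\ell-\ell'|/2}\,\Gamma_{i\ell}\Gamma_{i\ell'}\ge-O(\gamma^2)\sum_{i,\ell}\Gamma_{i\ell}^2.$$

By Cauchy–Schwarz and the second bound of Lemma D.2 for exponent $u$, we have $\sum_{i,\ell}\Gamma_{i\ell}^2\le32E_u(x)$. Now apply Part 1 to $\|L_ux\|^2$ in (3). For an absolute constant $C_0\ge1$, we get

$$\langle L_sx,L_{s-2\gamma}x\rangle\ge\tfrac13(\gamma-\delta-C_0\gamma^2)\,E_u(x).\tag{4}$$

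Cauchy–Schwarz and the first bound of Lemma D.2 also give

$$\|L_{s-2\gamma}x\|^2\le\alpha^{2\gamma}\sum_i\Big(\sum_j|\phi_{ij}|\Big)^2\le8\alpha^{2\gamma}\ln n\cdot E_u(x).\tag{5}$$

**Choice of $\gamma$.** Assume $\delta\le1/(16C_0)$. Set

$$\tau=\frac1{16C_0\log_2\alpha},\qquad\beta=\delta+\tau,\qquad\gamma=\beta+4C_0\beta^2.$$

Then $\gamma\le\frac32\beta<\frac14$, and hence $\gamma-\delta-C_0\gamma^2\ge\tau$. Also $\gamma\le\delta+8C_0\delta^2+2\tau$. Combining (4) and (5) by Cauchy–Schwarz,

$$E_u(x)\le72\,\tau^{-2}\alpha^{2\gamma}\ln n\cdot\|L_sx\|^2.$$

Since all distances are at least $1$, both $\mu_e$ and $|f_e|$ are nonincreasing in the exponent. So $E_s(x)\le E_u(x)$. As $\alpha^\tau=O(1)$, this is the claimed bound.

**Large $\delta$.** Let $\delta>1/(16C_0)$. We may assume $x\perp\mathbf 1$. All weights lie in $[\alpha^{-s},1]$, and $\mu_e\le n$. Hence $E_s(x)\le n^2\|x\|^2$ and $\|L_sx\|\ge n\alpha^{-s}\|x\|$. So the factor $\alpha^{2\delta+4}$ suffices, and $4\le C\delta^2$ for a large absolute $C$. ∎

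## E Relative Sparsifiers by Sampling

Fix $s\ge1$. Let $G$ have weights $w=D^{-s}$ and Laplacian $L$, and let $\Lambda\ge1$ be as in Theorem D.1. To treat all vectors at once, we also need a bound on the flow through a single edge.

**Lemma E.1.** For every edge $e$ and every $x$, we have $\mu_e^2f_e^2\le2^{s+3}E_s(x)$.

*Proof.* Let $e=\{i,j\}$ and $m_k=\operatorname{diam}\{i,j,k\}^{-s}$, so that $\sum_km_k=\mu_ew_e$. Put

$$\omega_k=2^{-s}\,m_k\sum_l\min(m_k,m_l).$$

The diameter of $\{i,k,l\}$ is at most twice the larger of $\operatorname{diam}\{i,j,k\}$ and $\operatorname{diam}\{i,j,l\}$. So for $k\ne i$,

$$\mu_{ik}w_{ik}^2=w_{ik}\sum_l\operatorname{diam}\{i,k,l\}^{-s}\ge\omega_k.$$

Likewise $\mu_{jk}w_{jk}^2\ge\omega_k$ for $k\ne j$. Therefore

$$(x_i-x_j)^2\sum_k\omega_k\le2\sum_k\omega_k\big((x_i-x_k)^2+(x_k-x_j)^2\big)\le4E_s(x).$$

It remains to note that

$$\sum_k\omega_k=2^{-s-1}\sum_{k,l}(m_k+m_l)\min(m_k,m_l)\ge2^{-s-1}(\mu_ew_e)^2.\qquad∎$$

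**Theorem E.2.** Let $q=C\Lambda\epsilon^{-2}\log^2n$ for a large constant $C$. Keep each edge $e$ independently with probability $\pi_e\ge\min(1,q/\mu_e)$, and give it weight $w_e/\pi_e$. With high probability, the resulting graph $H$ is an $\epsilon$-relative sparsifier of $G$.

*Proof.* Let $z_e=w_eL^\dagger\chi_e$. The flow of $x=L^\dagger y$ on $e$ is $z_e^\top y$, and $\|Lx\|\le\|y\|$. So Theorem D.1 and Lemma E.1 give

$$\sum_e\mu_ez_ez_e^\top\preceq\Lambda I,\qquad\|z_e\|=O(\sqrt\Lambda/\mu_e).$$

Let $\xi_e$ indicate that $e$ is kept. Then

$$(L_H-L)L^\dagger=\sum_eX_e,\qquad X_e=(\xi_e/\pi_e-1)\,\chi_ez_e^\top.$$

Terms with $\pi_e=1$ vanish. For the others $1/\pi_e\le\mu_e/q$, so $\|X_e\|=O(\sqrt\Lambda/q)$. The variances satisfy

$$\sum_e\mathbb EX_e^\top X_e\preceq\frac2q\sum_e\mu_ez_ez_e^\top\preceq\frac{2\Lambda}qI,\qquad\sum_e\mathbb EX_eX_e^\top\preceq O\Big(\frac\Lambda q\Big)\sum_e\frac{\chi_e\chi_e^\top}{\mu_e}.$$

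The last sum is a Laplacian with degrees $O(\log n)$ by Lemma D.2, so its norm is $O(\log n)$. Lemma B.1 now gives $\|(L_H-L)L^\dagger\|\le\epsilon$ with high probability. Both Laplacians vanish on constant vectors and $G$ is connected. Hence $(L_H-L)x=(L_H-L)L^\dagger Lx$ for every $x$, which proves the theorem. ∎

## F The Dynamic Data Structure

We work in the real RAM with the floor function. Evaluating $g$ and drawing a Gaussian or geometric random variable each take unit time. A kernel that is $s$-slow for some $s<1$ is also $1$-slow, so we assume $s\ge1$.

**Theorem F.1 (Formal version of Theorem 2.2).** Fix $s\ge1$. Let $g$ be $s$-slow, let the aspect ratio be $\alpha$, and let $\Lambda$ be as in Theorem D.1. There are a bound $W=\Lambda\epsilon^{-2}\operatorname{polylog}(n\alpha)$ and a data structure that explicitly stores a graph $H$ and the vector $b=L_Hv$. For any update sequence fixed in advance and any given time, the following hold with high probability.

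- $H$ is an $\epsilon$-relative sparsifier of maximum degree $O(W)$. In particular, $b$ is an $\epsilon$-relative product.
- Initialization takes time $O(ndW)$.
- The current update takes time $O(dW)$ if it is UpdateG, and $O(W)$ if it is UpdateV.

### F.1 Cells

Draw $\Pi$ as in Lemma B.2, and scale so that $r_0=1$. We use the diagonal shifts of Chan [Cha98]. For each integer $1\le\ell\le\log_2\alpha+1$ and each $t\in\{0,\dots,d'\}$, partition $\mathbb R^{d'}$ into half-open cubes of side $(d'+1)2^\ell$, shifted by $t2^\ell\mathbf 1$. A *cell* consists of the points whose projections lie in one cube of one partition. Each point belongs to $O(\log n\log\alpha)$ cells.

Suppose $2^{\ell-1}\le\|p_i-p_j\|<2^\ell$. The *home* of $\{i,j\}$ is the level-$\ell$ cell that contains both points and has the least $t$, if there is one.

**Lemma F.2.** Let $\Delta=4\sqrt{d'}(d'+1)$, and define $\mu$ from the metric of Fact B.4. If the conclusion of Lemma B.2 holds, then every pair $e$ has a home $S$, and $\mu_e\ge\Delta^{-s}|S|$.

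*Proof.* In each coordinate, the two projections differ by less than $2^\ell$. So at most one shift separates them in that coordinate. There are $d'$ coordinates and $d'+1$ shifts, so a home exists.

The Euclidean diameter of $S$ is at most $2\sqrt{d'}(d'+1)2^\ell\le\Delta\|p_i-p_j\|$. Since $g$ is $s$-slow, every weight inside $S$ is at least $\Delta^{-s}w_e$. So each $k\in S$ contributes at least $\Delta^{-s}$ to $\mu_e$. ∎

### F.2 Updates

Let $B=2\Delta^sq$, with $q$ as in Theorem E.2. Each nonempty cell $S$ keeps a queue of its points and a set of *marked* pairs. The procedure Refresh$(i,S)$ has three steps.

1. Unmark all pairs of $S$ that contain $i$.
2. Mark each pair $\{i,j\}$ with $j\in S\setminus\{i\}$ independently with probability $\min(1,B/|S|)$. Record this probability with the mark.
3. Move $i$ to the back of the queue.

A pair is an edge of $H$ when it is marked in its home. Its weight is $w_e$ divided by the recorded probability.

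Initialization refreshes every point in each of its cells. UpdateG deletes the point and its marks from all its old cells. It then inserts the point into its new cells and refreshes it there. Every insertion into or deletion from a cell ends by refreshing the front of that cell's queue twice, unless the cell is empty.

Whenever an edge of $H$ changes, we adjust two coordinates of $b$. UpdateV adjusts $b$ at the given vertex and at its neighbors in $H$.

*Proof of Theorem F.1.* Condition on $\Pi$. The cells, the queues and the order of all refreshes are then fixed. They do not depend on the marks.

**Cell sizes.** Suppose $i$ was last refreshed in $S$ when the cell had $m$ points. Just afterwards, $m-1$ points were ahead of $i$, and no point is ever placed ahead of it. Every later operation on $S$ removed at least two of those points from ahead of $i$. So there have been at most $(m-1)/2$ later operations, and

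$$m/2\le|S|\le3m/2.\tag{6}$$

**Correctness.** With high probability, the conclusion of Lemma B.2 holds for the current points. Consider a pair $e$ with home $S$. Its mark is decided by one coin, tossed at the most recent refresh of either endpoint in $S$. Distinct pairs use distinct coins. By (6) and Lemma F.2, the recorded probability is at least

$$\min\big(1,\,B/(2|S|)\big)\ge\min(1,\,q/\mu_e).$$

Fact B.4 and Theorem E.2 show that $H$ is an $\epsilon$-relative sparsifier with high probability.

**Running time.** By (6), a point has at most $3B/2$ marks in a given cell in expectation. A refresh creates at most $B$ marks in expectation. Since $B\ge C\log^2n$, Chernoff bounds make all these counts $O(B)$ with high probability. Hence $H$ has maximum degree $O(B\log n\log\alpha)$, which also bounds the time of UpdateV.

We keep the cells and marks in balanced search trees, and the points of each cell in an array. A refresh generates its marks by geometric skips along the array. Each mark costs $d\operatorname{polylog}(n\alpha)$ time, including the computation of its weight and its home. UpdateG projects one point and performs $O(\log n\log\alpha)$ refreshes. Initialization performs that many refreshes for each point. Finally $B=\Lambda\epsilon^{-2}\operatorname{polylog}(n)$, which gives the stated bounds. ∎
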